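# Incremental Algorithms for Balanced Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy algorithm for $k$-center orders the input so that, for every $k$, the first $k$ points form a 2-approximate solution. We ask what survives of this property when the $k$ centers must share the input equally. We show that the points of any weighted finite metric space can be ordered so that, for every $k\ge2$, the first $k$ of them form an $O(\log k)$-approximation to the perfectly balanced $k$-center problem. If centers may be overloaded by a factor of $1+\varepsilon$, the same ordering achieves a factor of $O(1+\log(1/\varepsilon))$. Each center is computable in polynomial time, and both bounds are tight, already on the line. We also study how much it helps to relocate old centers when a new one is added. With $t$ relocations per step on average, the best factor for the first $K$ steps is $\Theta(1+\log K/\log(t+2))$, provided that $t=O(1)$ or $t\ge\log^2K$. In particular, a constant factor requires $K^{\Omega(1)}$ relocations per step. The first $K$ centers of an ordering with these guarantees can be found in two rounds of massively parallel computation (MPC), or in one pass over a stream using $O(K)$ memory.

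**Keywords** Balanced clustering; Incremental algorithms; Recourse; Discrepancy; Coresets.

## 1 Introduction

In the *balanced $k$-center* problem, we open $k$ centers of capacity $L$ and distribute the demands of the input points among them, minimizing the longest distance that any demand travels. Mirjalali and Zarrabi-Zadeh [17] study the version in which demands can be split and several centers can share a location. We consider its *perfectly balanced* case, where the total demand is $n$ and $L=n/k$.

The main subroutine in [17] is GMM, the furthest-point algorithm of Gonzalez [8]. It does not need to know $k$: it produces one sequence, every prefix of which is a 2-approximation to uncapacitated $k$-center. As a consequence, a single coreset of the kind used in [17] serves all values of $k$ up to its size. The balanced solutions computed from that coreset, however, can be unrelated for different values of $k$. This leads to the following question.

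> *Does balanced clustering have its own GMM ordering? That is, can centers be added one at a time, and never moved, so that at every moment they can share the demand equally at nearly optimal cost?*

The question arises whenever identical servers are added to a system whose load must remain even. GMM itself fails. Take two distant groups holding one third and two thirds of the demand. If the lighter group is much more spread out than the heavier one, it receives two of the first three centers, and the approximation factor is unbounded.

Two features make the problem different from the uncapacitated one. First, the optimal cost is not monotone in $k$. For two distant groups of equal demand, it is small when $k$ is even and large when $k$ is odd. An ordering must therefore place *exactly* the right number of centers in certain regions at certain times. Second, small surpluses of centers in neighboring regions can add up and force demand to travel far.

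**Related work.** For a single value of $k$, constant-factor algorithms for capacitated $k$-center were given by Bar-Ilan et al. [1] and by Khuller and Sussmann [12]. Distributed and streaming algorithms appear in [2, 17]. Nested solutions with constant factors are known for several uncapacitated problems, including $k$-center [8] and $k$-median [16]. Lin et al. [15] gave a general framework based on geometrically growing costs, which our phases follow. Kozma [14] studied the loss forced by nestedness in uncapacitated $k$-center. Relocations have been studied for a fixed $k$ and a changing input; see, e.g., [7]. We know of no earlier guarantee for nested balanced solutions in general metric spaces.

The closest results come from discrepancy theory. For the uniform measure on an interval, the perfectly balanced cost of a set of centers equals its star discrepancy (see Graham [9]). On this one instance, the van der Corput sequence [22] achieves a factor of $O(\log k)$, and Schmidt's theorem [18] shows that this is optimal. Clément and Steinerberger [5] proved that the same sequence has error $O(\log r)$ on intervals of length $r/k$, a one-dimensional counterpart of our bound with overload. Sequences with small transport cost are also known for the uniform measure on tori [3] and cubes [11]. These results concern particular measures, whereas we compete with the optimum of an arbitrary instance at every $k$. Moving points to lower the discrepancy of one random sample is studied in [20], and vector balancing with recourse in [10].

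**Our results.** We prove the following, without attempting to optimize constants.

- Every instance has an ordering whose $k$-th prefix, with overload $1+\varepsilon$, is an $O(1+\log\min\{k,1/\varepsilon\})$-approximation, simultaneously for all $k$ and all $0\le\varepsilon\le1$ (Theorem 7). Thus, up to a constant, no metric space is worse than the interval.
- For every integer $\beta\ge2$, a factor of $O(1+\log_\beta k)$ is achievable with $O(\beta(1+\log_\beta k))$ amortized relocations per step (Theorem 8).
- With $t$ amortized relocations per step and overload $1+\varepsilon$, the factor over $K$ steps is $\Omega(\log\min\{K,1/\varepsilon\}/\log(t+2))-1$, even for equally spaced points on a line (Theorem 9). The case $t=\varepsilon=0$ is essentially Schmidt's theorem; our contribution is the dependence on $t$ and $\varepsilon$.
- The guarantee of Theorem 7 carries over to the MPC and streaming models (Theorem 12). It also yields an infinite sequence with factor $O(1+\log k)$ for every compactly supported probability measure (Corollary 13).

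## 2 Preliminaries

Let $(S,d)$ be a finite metric space with positive integer weights $w$ of total $n$, and put $\mu=w/n$. We write $B(p,r)$ for the closed ball of radius $r$ around $p$. For $x\in\mathbb R_{\ge0}^S$ and $A\subseteq S$, let $x(A)=\sum_{p\in A}x(p)$ and $|x|=x(S)$. A multiset of $k$ centers is an integer vector $X\ge0$ with $|X|=k$. Logarithms are binary unless a base is shown, and $1/0=\infty$.

### 2.1 Perfectly Balanced Clustering

Let $X$ be a multiset of $k$ centers, and let $0\le\varepsilon\le1$. We define $\operatorname{cost}_\varepsilon(X)$ as the least $r$ for which some assignment $\phi:S\times S\to\mathbb R_{\ge0}$, supported on pairs at distance at most $r$, satisfies

$$\sum_{c}\phi(p,c)=w(p)\quad\text{for all }p,\qquad\sum_p\phi(p,c)\le(1+\varepsilon)\frac nk\,X(c)\quad\text{for all }c.$$

We write $\operatorname{cost}=\operatorname{cost}_0$ and $\mathrm{OPT}_k=\min_{|X|=k}\operatorname{cost}(X)$. All approximation factors are measured against $\mathrm{OPT}_k$.

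When $k$ divides $n$, integrality of flows shows that this is the problem of [17] with $L=n/k$. For other $k$, an assignment with $\varepsilon=0$ can be rounded, without increasing its cost, to an integral one with loads $\lfloor n/k\rfloor$ and $\lceil n/k\rceil$.

*Remark.* The capacity of the optimum cannot be relaxed to $\lceil n/k\rceil$. Place weights $1,1,12$ at positions $0,1,M$ on a line, with $M$ large. For $k=6$ and $L=3$, the optimum is $0$, and it requires centers at both $0$ and $1$. For $k=7$ and $L=2$, the optimum is $1$, but any solution containing those two centers costs at least $M-1$. So nested solutions have no bounded factor in that variant.

For $x,y\in\mathbb R^S_{\ge0}$ with $|x|=|y|$, let $W_\infty(x,y)$ be the least $r$ such that $x$ can be transported to $y$ with no mass moving further than $r$. This distance satisfies the triangle inequality, and it is unchanged when both arguments are scaled by the same positive factor. All capacities are tight when $\varepsilon=0$, so

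$$\operatorname{cost}(X)=W_\infty(X,|X|\mu).$$

A *schedule* is a sequence of multisets $X_1,X_2,\dots$ with $|X_k|=k$. The *recourse* of step $k$ is $\sum_p\max\{0,X_k(p)-X_{k+1}(p)\}$, the number of centers relocated in that step. A schedule with zero recourse consists of the prefixes of one sequence.

### 2.2 Admissible Radii

An *$r$-component* is a connected component of the graph on $S$ that joins points at distance at most $r$. Let $\mathcal A$ be the family of all $r$-components, for all $r\ge0$. It contains $S$ and all singletons. It is also *laminar*: any two of its members are nested or disjoint.

Let $q(r)$ be the least positive integer such that $q(r)\mu(A)$ is an integer for every $r$-component $A$. The positive integers with this property are exactly the multiples of $q(r)$. Hence

$$q(s)\mid q(r)\quad\text{whenever }s\ge r,\tag{1}$$

and $q(s)=1$ for large $s$.

**Definition 1.** A radius $r\ge0$ is *admissible* for $k$ if $q(r)\mid k$ and $\mu(B(p,r))\ge1/k$ for all $p\in S$.

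Admissibility is preserved when $r$ increases. Let $r_k$ be the least admissible radius for $k$. It is either zero or a distance between two points of $S$.

**Lemma 1.** *For every $k$, we have $r_k\le2\,\mathrm{OPT}_k$.*

*Proof.* Let $X$ be optimal, with cost $r$. Each point $p$ sends demand to some center. That center collects weight $n/k$, all of it from $B(p,2r)$, so $\mu(B(p,2r))\ge1/k$. No demand crosses between $r$-components, so $k\mu(A)=X(A)$ is an integer for every $r$-component $A$. Thus $q(r)\mid k$, and $q(2r)\mid k$ by (1). □

### 2.3 Rounding

We use the following classical fact [6]; see also [13].

**Lemma 2.** *Given $x\in\mathbb R_{\ge0}^S$ and two laminar families on $S$, one can find in polynomial time an integer vector $Z\ge0$ such that $\lfloor x(A)\rfloor\le Z(A)\le\lceil x(A)\rceil$ for every set $A$ in either family.*

*Proof.* Add $S$ and the singletons to both families. Direct the inclusion tree of the first family away from its root, and that of the second toward its root. Join corresponding leaves from the first tree to the second, and join the second root to the first. Each arc corresponds to a set $A$, and sending $x(A)$ along it gives a circulation. There is therefore an integral circulation within the bounds $\lfloor x(A)\rfloor$ and $\lceil x(A)\rceil$. Its values on the arcs between leaves define $Z$. □

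## 3 Incremental Algorithm for Balanced Clustering

We construct the ordering backward, starting from the multiset $X_n=w$ and removing centers in phases. A *phase* is given by a radius $R\ge0$, integers $1\le a\le b$, and a multiset $X_b$ of $b$ centers, such that

$$R\text{ is admissible for both }a\text{ and }b,\qquad\operatorname{cost}(X_b)\le R.\tag{2}$$

The phase keeps $a$ of these centers and places the others in positions $a+1,\dots,b$. We first analyze a single phase. Put $\nu=X_b/b$, so that $W_\infty(\nu,\mu)\le R$.

Choose a maximal set $N\subseteq S$ with pairwise distances greater than $4R$. Partition $S$ into *cells* by assigning each point to a nearest point of $N$. The cell of $p\in N$ lies in $B(p,4R)$ and contains $B(p,2R)$. Its $\nu$-mass is therefore at least

$$\nu(B(p,2R))\ge\mu(B(p,R))\ge1/a.\tag{3}$$

When measuring mass, we identify a subset of $N$ with the union of its cells.

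Root a minimum spanning tree $T$ of $N$, and traverse it depth-first. List each vertex of even depth at its first visit, and each vertex of odd depth at its last visit. This is the standard way to find a Hamiltonian path in the cube of a tree, whose existence is due to Sekanina [19]. Let $\mathcal P$ be the family of prefixes of this list, viewed as subsets of $S$. It is a chain, and hence laminar.

The *deviation* of a multiset $Y$ is

$$\operatorname{dev}(Y)=\max_{P\in\mathcal P}\bigl|Y(P)-|Y|\,\nu(P)\bigr|.$$

We call $Y$ *$s$-exact* if $Y(A)=|Y|\,\mu(A)$ for every $s$-component $A$. Deviation is subadditive, and a sum of $s$-exact multisets is $s$-exact. The multiset $X_b$ has deviation zero. It is also $s$-exact for all $s\ge R$, because its cost is at most $R$.

The next lemma shows that these two quantities control the cost.

**Lemma 3.** *Let $s\ge R$ and $D\ge1$. If $X$ is $s$-exact, $|X|\ge a$, and $\operatorname{dev}(X)\le D$, then $\operatorname{cost}(X)\le90Ds$.*

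*Proof.* Put $y=|X|\nu$. By (3), every cell has $y$-mass at least $1$. Delete from $T$ all edges longer than $s+8R$, and call the resulting trees *pieces*.

If two points of $S$ are within distance $s$, their representatives in $N$ are within distance $s+8R$. Since $T$ is a minimum spanning tree, these representatives belong to the same piece. Thus every piece $U$ is a union of $s$-components. Both $X$ and $X_b$ are $s$-exact, so

$$X(U)=y(U).\tag{4}$$

Fix a piece $U$, with vertices $p_1,\dots,p_m$ in list order. We make two observations.

First, $d(p_i,p_{i+1})\le3(s+8R)\le27s$. To see this, restrict the traversal of $T$ to a depth-first walk of $U$. The vertices of $U$ are still listed by the same rule, with depths measured in $T$. A visit to a vertex of odd depth is either its last visit, or is followed by the first visit to a child of even depth. The parity of the depth alternates along the walk, so among any three consecutive visits, at least one lists a vertex.

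Second, put $\xi_i=X(\{p_1,\dots,p_i\})$ and $\eta_i=y(\{p_1,\dots,p_i\})$. Then $|\xi_i-\eta_i|\le2D$. Indeed, a vertex of $T$ and all its descendants occupy a contiguous part of the list. Hence the segment of the list from $p_1$ to $p_i$ consists of $p_1,\dots,p_i$ and some entire subtrees hanging below $U$. Those subtrees are unions of pieces, so $X$ and $y$ agree on them by (4). The segment itself is a difference of two prefixes, so $X$ and $y$ differ on it by at most $2D$.

Now lay out the masses of $X$ and $y$ along $[0,X(U)]$, cell by cell in list order, and match equal positions. Suppose that $X$-mass in cell $i$ is matched to $y$-mass in cell $j$.

- If $j>i$, then $\eta_{j-1}\le\xi_i\le\eta_i+2D$.
- If $j<i$, then $\eta_j\ge\xi_{i-1}\ge\eta_{i-1}-2D$.

Every cell has $y$-mass at least $1$, so $|i-j|\le2D+1$ in both cases. Doing this in every piece gives

$$W_\infty(X,y)\le8R+27s(2D+1)\le89Ds.$$

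Finally, $W_\infty(y,|X|\mu)\le R\le Ds$, and the triangle inequality completes the proof. □

For a nonempty multiset $Y$ and an integer $0\le m\le|Y|$, let $\operatorname{Cut}(Y,m)$ be the result of applying Lemma 2 to the vector $(m/|Y|)\,Y$ and the families $\mathcal A$ and $\mathcal P$. We fix a deterministic implementation.

**Lemma 4.** *Let $Z=\operatorname{Cut}(Y,m)$ and $\theta=m/|Y|$. Then $Z\le Y$, $|Z|=m$, and*

$$\operatorname{dev}(Z)\le\theta\operatorname{dev}(Y)+1,\qquad\operatorname{dev}(Y-Z)\le(1-\theta)\operatorname{dev}(Y)+1.$$

*If $Y$ is $s$-exact and $q(s)\mid m$, then $Z$ and $Y-Z$ are $s$-exact.*

*Proof.* The constraints on singletons give $Z(p)\le\lceil\theta Y(p)\rceil\le Y(p)$, and the constraint on $S$ gives $|Z|=m$. Both deviation bounds follow from $|Z(P)-\theta Y(P)|\le1$ for $P\in\mathcal P$. Under the last hypothesis, $\theta Y(A)=m\mu(A)$ is an integer for every $s$-component $A$, so the rounding preserves it. □

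The phase keeps $X_a=\operatorname{Cut}(X_b,a)$. If $a<b$, it orders the remaining centers by recursive splitting, in the spirit of the van der Corput sequence. The split points are chosen to respect the set $\mathcal Q=\{q(s):s\ge R\}$. This set contains $1$ and, by (1), is totally ordered by divisibility.

The nodes of the *splitting tree* are intervals $I=[u,v]$ with integer endpoints. Each node holds a multiset $Y_I$ of size $|I|=v-u$, called its *block*. The root is $[a,b]$, with block $X_b-X_a$. If $|I|\ge2$, let $q_I$ be the largest member of $\mathcal Q$ that is smaller than $|I|$, and split $I$ at

$$z=u+q_I\left\lfloor\frac{|I|}{2q_I}\right\rfloor.$$

The children of $I$ are $[u,z]$ and $[z,v]$. Their blocks are $Y_{[u,z]}=\operatorname{Cut}(Y_I,z-u)$ and $Y_{[z,v]}=Y_I-Y_{[u,z]}$.

**Lemma 5.** *The following hold in every phase.*

*(a) Each child has length between $1/3$ and $2/3$ of the length of its parent.*

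*(b) The multiset $X_a$ has deviation at most $1$ and is $s$-exact for all $s\ge R$. Every block has deviation at most $3$.*

*(c) Let $s\ge R$ and $q(s)\mid k$, and let $I$ be a node with $k$ in its interior. Then the endpoints and the split point of $I$ are multiples of $q(s)$, and the blocks of $I$ and of its children are $s$-exact.*

*Proof.* (a) We show by induction that $q_I$ divides $|I|$. At the root, every member of $\mathcal Q$ divides both $a$ and $b$. If $q_I$ divides $|I|$, then $|I|=mq_I$ with $m\ge2$. The children have lengths $\lfloor m/2\rfloor q_I$ and $\lceil m/2\rceil q_I$, which satisfy the stated bounds. For a child $J$ that is not a leaf, $q_J\le q_I$. Hence $q_J$ divides $q_I$, which divides $|J|$.

(b) By Lemma 4, both $X_a$ and the root block have deviation at most $1$ and are $s$-exact for all $s\ge R$. By (a) and Lemma 4, a child of a block with deviation at most $3$ has deviation at most $\frac23\cdot3+1=3$.

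(c) The nodes with $k$ in their interior form a path from the root. The root has endpoints divisible by $q(s)$ and an $s$-exact block. Suppose that a node $I$ on the path has these two properties. Its interior contains a multiple of $q(s)$, so $|I|>q(s)$. Thus $q_I\ge q(s)$, and so $q(s)\mid q_I$. The split point is therefore a multiple of $q(s)$, and by Lemma 4 both children inherit the two properties. □

Algorithm 1 combines the phases. Let $R_0=0$, let $R_1$ be the smallest positive distance in $S$, and let $R_{i+1}=90R_i$ for $i\ge1$.

---

**Algorithm 1** Balanced Ordering

**Input:** A weighted point set $(S,w)$ of total weight $n$

**Output:** An ordering $c_1,\dots,c_n$ of the multiset $w$

1. Set $b\leftarrow n$ and $X_n\leftarrow w$.
2. For $i=0,1,2,\dots$:
   1. Set $R\leftarrow R_i$. Let $a$ be the least positive integer for which $R$ is admissible.
   2. Compute $\mathcal P$ for the radius $R$, and set $X_a\leftarrow\operatorname{Cut}(X_b,a)$.
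   3. If $a<b$, build the splitting tree. For $a<k\le b$, let $c_k$ be the point in the block of the leaf $[k-1,k]$.
   4. If $a=1$, let $c_1$ be the point in $X_1$ and stop. Otherwise, set $b\leftarrow a$.

---

The algorithm stops at the latest when $R_i$ reaches the diameter of $S$. We write $X_k$ for the multiset $\{c_1,\dots,c_k\}$, which agrees with the notation $X_a$ and $X_b$. Each $k<n$ *belongs* to the unique phase with $a\le k<b$.

**Lemma 6.** *Every phase of Algorithm 1 satisfies $a\le b$ and (2). If $k$ belongs to a phase of radius $R$, then $s_k=\max\{R,r_k\}$ satisfies $q(s_k)\mid k$ and $s_k\le180\,\mathrm{OPT}_k$.*

*Proof.* The radius $0$ is admissible for $n$, and $\operatorname{cost}(w)=0$, so phase $0$ is valid. If phase $i$ is valid, Lemmas 3 and 5(b) give $\operatorname{cost}(X_a)\le90R_i\le R_{i+1}$. The radius $R_{i+1}$ is still admissible for this $a$, so the next phase is valid too.

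Since $s_k\ge r_k$, we have $q(s_k)\mid k$. Suppose that $k$ belongs to phase $i\ge1$. Then $k$ is smaller than the least integer for which $R_{i-1}$ is admissible, so $r_k>R_{i-1}$. This gives $r_k\ge R_1$ if $i=1$, and $r_k>R_i/90$ if $i\ge2$. Hence $s_k\le90r_k$, which also holds trivially in phase $0$. Now apply Lemma 1. □

We can now prove the main result.

**Theorem 7.** *The ordering computed by Algorithm 1 satisfies*

$$\operatorname{cost}_\varepsilon(X_k)=O\bigl(1+\log\min\{k,1/\varepsilon\}\bigr)\cdot\mathrm{OPT}_k$$

*for all $1\le k\le n$ and all $0\le\varepsilon\le1$, with an absolute implied constant. Each $c_k$ can be computed in time polynomial in the input size, even when the weights are given in binary.*

*Proof.* For $k=n$, the cost is zero. Otherwise, consider the phase to which $k$ belongs, and put $\lambda=\max\{1,\varepsilon k/2\}$. Walk from the root toward the leaf $[k,k+1]$, and stop at the first node of length at most $\lambda$. Let $k'$ be the left endpoint of that node. Then $a\le k'\le k$ and $k-k'\le\varepsilon k/2$. Moreover,

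$$X_{k'}=X_a+\sum_JY_J,$$

where $J$ ranges over the left children of the nodes at which the walk turns right.

A node at which the walk turns right has $k$ in its interior. By Lemmas 5(b), 5(c) and 6, all terms above are $s_k$-exact. Such a node also has length greater than $\lambda$. Its length is at most $3k$, since its left child lies in $[0,k]$. By Lemma 5(a), the number of these nodes is at most

$$1+\log_{3/2}(3k/\lambda)=O\bigl(1+\log\min\{k,1/\varepsilon\}\bigr).$$

By Lemma 5(b), $\operatorname{dev}(X_{k'})$ obeys the same asymptotic bound. Lemmas 3 and 6 now give

$$\operatorname{cost}(X_{k'})=O\bigl(1+\log\min\{k,1/\varepsilon\}\bigr)\cdot\mathrm{OPT}_k.$$

The centers of $X_{k'}$ belong to $X_k$, and each of them carries load $n/k'$. Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$, this load is at most $(1+\varepsilon)n/k$. Therefore $\operatorname{cost}_\varepsilon(X_k)\le\operatorname{cost}(X_{k'})$.

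For the running time, note that $q(R)$ equals $n$ divided by the greatest common divisor of the weights of the $R$-components. The number $a$ is the least multiple of $q(R)$ that is at least $1/\min_p\mu(B(p,R))$. The number of phases is at most logarithmic in the aspect ratio of $S$, plus a constant. Computing $c_k$ takes one call to Cut per phase, and $O(\log n)$ further calls along one path of one splitting tree. □

For unit weights, the output is a permutation of $S$. In that case, Theorem 7 also holds for hard capacities, where a point may be selected only once.

## 4 Relocating Centers

The logarithm in Theorem 7 comes from adding one block per level of the splitting tree. When relocations are allowed, we can replace the blocks from many consecutive levels by a single rounded multiset.

**Theorem 8.** *For every integer $\beta\ge2$, there is a schedule $X'_1,\dots,X'_n$ with*

$$\operatorname{cost}(X'_k)=O(1+\log_\beta k)\cdot\mathrm{OPT}_k\quad\text{for all }k.$$

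*For every $K\le n$, the total recourse of the steps $k<K$ is $O(K\beta(1+\log_\beta K))$. Each $X'_k$ is computable in polynomial time.*

*Proof.* We use the phases and splitting trees of Algorithm 1, and set $X'_n=w$. Consider $k<n$ and its phase. For $j\ge0$, let $J_j(k)$ be the first node of length at most $\beta^j$ on the path from the root to $[k,k+1]$, and let $u_j$ be its left endpoint. Thus $k=u_0\ge u_1\ge\cdots$, and $u_j=a$ for large $j$. Define

$$Z_j(k)=\operatorname{Cut}\bigl(Y_{J_{j+1}(k)},\,u_j-u_{j+1}\bigr),\qquad X'_k=X_a+\sum_{j\ge0}Z_j(k).$$

Then $|X'_k|=k$, and $X'_k=X_k$ at the endpoints of every phase.

*Cost.* Suppose that $Z_j(k)\ne0$. Then the path turns right on its way from $J_{j+1}(k)$ to $J_j(k)$. Let $I$ be the last node at which it does so. The split point of $I$ is $u_j$, and $k$ is interior to both $I$ and $J_{j+1}(k)$. By Lemma 5(c), $q(s_k)$ divides $u_j-u_{j+1}$, and the block of $J_{j+1}(k)$ is $s_k$-exact. By Lemmas 4 and 5(b), $Z_j(k)$ is $s_k$-exact and has deviation at most $4$.

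We also have $\beta^j<|I|\le3k$, so at most $1+\log_\beta(3k)$ terms are nonzero. Lemmas 3 and 6 give the cost bound.

*Recourse.* The centers of $X_a$ survive step $k$. This includes the case $k+1=b$, since $X'_b=X_b\ge X_a$. If $k+1$ is not the right endpoint of $J_j(k)$, then $J_j$ and $J_{j+1}$ do not change in this step, and neither does $Z_j$.

Otherwise, we charge $|Z_j(k)|\le\beta^{j+1}$ relocations to the node $J_j(k)$. If the charge is nonzero, this node is not the root, so its length exceeds $\beta^j/3$. The charge is therefore at most $3\beta|J_j(k)|$.

For a fixed $j$, the nodes $J_j(\cdot)$ from all phases have disjoint interiors, and each is charged at most once. Those charged in steps $k<K$ lie in $[1,K]$, so their charges sum to at most $3\beta K$. Only indices $j$ with $\beta^j<3K$ contribute, which proves the bound. □

We next show that Theorem 7 is tight and that Theorem 8 is nearly so. The proof compares maxima of the discrepancy function across scales, an idea from the proofs of Schmidt [18] and of Tijdeman and Wagner [21]. To handle relocations, we use the fact that they change the number of centers between two locations by an integer. They cannot cancel a drift of one half, however many of them there are.

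**Theorem 9.** *Let $K$ be a power of two, let $n$ be a multiple of $2K$, and let $S=\{1/n,2/n,\dots,1\}$ have unit weights. Let $t\ge0$, and let $X_K,\dots,X_{2K-1}$ be any multisets with $|X_k|=k$ and total recourse at most $tK$. Then, for all $0\le\varepsilon\le1$,*

$$\frac1K\sum_{k=K}^{2K-1}\frac{\operatorname{cost}_\varepsilon(X_k)}{\mathrm{OPT}_k}\ \ge\ \frac3{512}\cdot\frac{\log\min\{K,1/\varepsilon\}}{\log(32t+16)}-1.$$

*Proof.* Let $\beta$ be the power of two with $8(2t+1)\le\beta<16(2t+1)$, and put $h=\lfloor\log_\beta K\rfloor$. For $0\le j\le h$, partition $(0,1]$ into $\beta^j$ equal intervals, open on the left, which we call *intervals of level $j$*. Their endpoints lie in $S\cup\{0\}$.

Let $F_k(x)$ be the number of centers of $X_k$ in $(0,x]$, and define

$$f_k(x)=F_k(x)-kx,\qquad M_k(I)=\max_{x\in I\cap S}f_k(x).$$

Let $\Phi_j$ be the average of $M_k(I)$ over all times $K\le k<2K$ and all intervals $I$ of level $j$. We first prove that

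$$\Phi_j\ge\Phi_{j+1}+\frac3{64}\qquad\text{for }0\le j<h.\tag{5}$$

Put $\tau=\beta^j$. Since $2\tau$ divides $K$, the times can be partitioned into $K/2$ pairs $(k,k+\tau)$. Partition the intervals of level $j+1$ into $\beta\tau/2$ pairs $(I,I')$, where $I'=I+1/(2\tau)$ and both lie in the same interval of level $j$. There are $\beta K\tau/4$ combinations of a time pair with an interval pair. Call a combination *clean* if $X_k$ and $X_{k+\tau}$ agree at every point of $I\cup I'$.

The schedule opens or closes a center at most $(2t+1)K$ times. Each such event concerns one interval pair and at most $\tau$ time pairs. Hence at most $(2t+1)K\tau\le\beta K\tau/8$ combinations are not clean, and at least half are clean.

In a clean combination, $F_{k+\tau}-F_k$ is a constant integer on $I$, and also on $I'$. Let $x_0$ be the left endpoint of $I$. The function $\tau x$ varies by at most $1/\beta$ on each of the two intervals, so

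$$\begin{aligned}
M_{k+\tau}(I)-M_k(I)&\in\mathbb Z-\tau x_0-[0,1/\beta],\\
M_{k+\tau}(I')-M_k(I')&\in\mathbb Z-\tau x_0-\tfrac12-[0,1/\beta].
\end{aligned}$$

Write $\Delta_k=M_k(I)-M_k(I')$. Then $\Delta_{k+\tau}-\Delta_k$ lies within $1/\beta\le1/8$ of $\mathbb Z+\frac12$, and so $|\Delta_k|+|\Delta_{k+\tau}|\ge3/8$. It follows that the average of $|\Delta_k|$ over all times and all interval pairs is at least $3/32$. The interval $J$ of level $j$ containing $I$ and $I'$ satisfies

$$M_k(J)\ge\max\{M_k(I),M_k(I')\}=\frac{M_k(I)+M_k(I')}2+\frac{|\Delta_k|}2.$$

Averaging this inequality proves (5).

Next we relate $\Phi$ to the cost. Put $\rho_k=\operatorname{cost}_\varepsilon(X_k)$, which is a multiple of $1/n$. For $x\le y$ in $S\cup\{0\}$, the points in $(x+\rho_k,y-\rho_k]$ can only be served by centers in $(x,y]$. Hence $(1+\varepsilon)(F_k(y)-F_k(x))\ge k(y-x-2\rho_k)$, which implies

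$$f_k(y)\ge f_k(x)-\varepsilon k(y-x)-2k\rho_k.\tag{6}$$

Let $g\ge0$ be the least integer with $\beta^g\ge\varepsilon K$. Then $h-g\ge\log_\beta\min\{K,1/\varepsilon\}-2$. If $g>h$, the right-hand side of the theorem is negative, so assume that $g\le h$.

Let $(x_0,x_1]$ be an interval of level $g$, and let $x,x'$ be points of $S$ in it. Apply (6) to the pairs $(x,x_1)$ and $(x_0,x')$. Since $\varepsilon k\beta^{-g}\le2$, we obtain

$$f_k(x)-f_k(x')\le f_k(x_1)-f_k(x_0)+4+4k\rho_k.$$

In particular, this bounds the difference between the value of $M_k$ on $(x_0,x_1]$ and its value on any subinterval of level $h$. Over all intervals of level $g$, the terms $f_k(x_1)-f_k(x_0)$ sum to $f_k(1)-f_k(0)=0$. Averaging and using (5), we get

$$\frac3{64}(h-g)\le\Phi_g-\Phi_h\le4+\frac4K\sum_{k=K}^{2K-1}k\rho_k.$$

Finally, cut the total weight into $k$ equal consecutive parts, and open one center in each. This shows that $\mathrm{OPT}_k\le1/k+1/n\le2/k$. Also $\mathrm{OPT}_k>0$, because $k<n$. The average of $\rho_k/\mathrm{OPT}_k$ is therefore at least $\frac3{512}(h-g)-\frac12$, and the theorem follows. □

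We may take $n$ to be a multiple of $(2K)!$, so the lower bound also holds when every capacity $n/k$ involved is an integer.

Let $\alpha(K,t)$ be the least factor for which every instance with $n\ge K$ has a schedule $X_1,\dots,X_K$ of total recourse at most $tK$ that achieves this factor at every $k\le K$.

**Corollary 10.** *If $t=O(1)$ or $t\ge\log^2K$, then*

$$\alpha(K,t)=\Theta\left(1+\frac{\log K}{\log(t+2)}\right).$$

*The lower bound holds for all $t\ge0$. In particular, as $K$ grows, $\alpha(K,t)$ is bounded if and only if $t=K^{\Omega(1)}$.*

*Proof.* We may assume that $K\ge2$. For the lower bound, apply Theorem 9 with the power of two in $(K/4,K/2]$ in place of $K$ and with $4t$ in place of $t$, and use $\alpha(K,t)\ge1$.

For bounded $t$, the upper bound is Theorem 7. For sufficiently large $t$ with $t\ge\log^2K$, apply Theorem 8 with $\beta=\lfloor c\sqrt t\rfloor$, where $c>0$ is a small absolute constant. The recourse is $O(cK\sqrt t\log K)$, which is at most $tK$ for small enough $c$. □

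## 5 MPC and Streaming Models

The ordering can be computed from a coreset. The following lemma is the argument of [17, Theorem 1], restated for fractional loads.

**Lemma 11.** *Let $S'\subseteq S$ be a weighted set whose normalized weights $\mu'$ satisfy $W_\infty(\mu,\mu')\le\delta\,\mathrm{OPT}_k$. If a multiset of $k$ centers is an $\alpha$-approximation for $S'$ with overload $1+\varepsilon$, then it is a $((2\delta+1)\alpha+\delta)$-approximation for $S$ with the same overload.*

*Proof.* Move each center of an optimal solution for $S$ to a point of $S'$ within distance $\delta\,\mathrm{OPT}_k$. By the triangle inequality for $W_\infty$, the optimum for $S'$ is at most $(2\delta+1)\mathrm{OPT}_k$. Any assignment for $S'$, composed with the transport from $\mu$ to $\mu'$, gives an assignment for $S$. This preserves each center's share of the load and adds at most $\delta\,\mathrm{OPT}_k$ to the cost. □

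As in [17], each stored point or number counts as one unit of memory.

**Theorem 12.** *Given $K\le n$, a sequence $c_1,\dots,c_K$ satisfying the guarantee of Theorem 7 for all $k\le K$ can be computed*

- *in two MPC rounds on $m$ machines, with $O(|S|/m+mK)$ space and $O(K)$ average communication per machine; or*
- *in one pass over a stream, with $O(K)$ memory.*

*Proof.* In the MPC model, each machine selects up to $K$ points by GMM, repeatedly taking a point furthest from those already selected. It moves the weight of each of its points to a nearest selected point, and sends the result to a central machine. If some weight moves a distance $\rho>0$, the machine holds $K+1$ points at pairwise distances at least $\rho$. For every $k\le K$, two of these points share a center in an optimal solution, so $\rho\le2\,\mathrm{OPT}_k$. The union of the coresets thus satisfies Lemma 11 with $\delta=2$, for all $k\le K$ at once.

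In the streaming model, we use the doubling algorithm of Charikar et al. [4]. It maintains $O(K)$ clusters by inserting points and merging clusters, and it stores one input point as the center of each. Every point is within eight times the optimal uncapacitated $K$-center radius of the center of its cluster. This radius is at most $\mathrm{OPT}_k$ for all $k\le K$. Keeping the total weight of each cluster therefore gives a coreset with $\delta=8$.

In both models, we apply Theorem 7 to the coreset. This takes space linear in the size of the coreset: the spanning trees and flow networks have linear size, and each $c_k$ is found while keeping only the current block. □

The same lemma removes the assumption that the input is finite.

**Corollary 13.** *Let $\mu$ be a Borel probability measure on a compact metric space, with support $S$. There is an infinite sequence $c_1,c_2,\ldots\in S$ such that, for every $k$,*

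$$W_\infty\Bigl(\mu,\frac1k\sum_{i=1}^k\delta_{c_i}\Bigr)\le O(1+\log k)\cdot\min_{x_1,\dots,x_k\in S}W_\infty\Bigl(\mu,\frac1k\sum_{i=1}^k\delta_{x_i}\Bigr),$$

*where $\delta_x$ is the unit mass at $x$ and the implied constant is absolute.*

*Proof.* The cost is continuous in the positions of the centers, so the minimum, again denoted by $\mathrm{OPT}_k$, is attained. Fix $K$. Among the optimal solutions for $k=1,\dots,K$, let $\mu'$ be the normalized measure of one with least cost. Then $W_\infty(\mu,\mu')\le\mathrm{OPT}_k$ for all $k\le K$.

The measure $\mu'$ has finite support and rational weights, which we scale to integers of total at least $K$. Theorem 7 and the proof of Lemma 11 give a sequence of length $K$ with the required bound. By compactness and a diagonal argument, some subsequence of these sequences converges coordinatewise as $K\to\infty$. By continuity, the limit satisfies the bound for every $k$. □

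## 6 Conclusion

Perfectly balanced clustering has a GMM-like ordering in every metric space, and the best possible factor is $\Theta(\log k)$. Any fixed overload reduces the factor to a constant. Without overload, a constant factor requires polynomially many relocations for each added center.

Two questions remain. For recourse $t$ between a constant and $\log^2K$, our upper and lower bounds on $\alpha(K,t)$ can differ by a factor of $O(\log\log K)$. Also, when $k$ does not divide $n$, we compete with the optimum that splits the demand exactly evenly. The remark in Section 2.1 rules out competing with capacity $\lceil n/k\rceil$. We do not know whether an ordering can compete with the best integral clustering whose cluster sizes differ by at most one.
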